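# High-dimensional Behrens–Fisher problems: an $F$-type test with directional degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $F$-type test for comparing two high-dimensional mean vectors uses Welch–Satterthwaite degrees of freedom, and it can exceed its nominal size even in the limit. We ask whether some other choice of degrees of freedom guarantees the size, and we find one: the total variance divided by the variance along the observed mean difference. With Scheffé's covariance estimator, an explicit function of this number and the $F$-type statistic is a valid $p$-value for normal data. This holds for all levels, dimensions, sample sizes and pairs of covariance matrices. When both samples have at least three observations, the $p$-value is exact if and only if the covariance matrix of the mean difference has equal nonzero eigenvalues. The result also calibrates Dempster's non-exact test in finite samples. For non-normal data, and for the usual covariance estimator, validity holds asymptotically with no condition on the spectrum. The new test keeps the asymptotic power of the $F$-type test when the null limit is normal. A lower bound shows that its detection radius has the best possible order in balanced designs at every sample size and level up to $0.2$, and in all designs unless the level is exponentially small.

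**KEY WORDS**: Behrens–Fisher problem; Dempster's test; $F$-type test; Rayleigh quotient; Stein's method; Welch–Satterthwaite approximation.

## 1 Introduction

Gene expression studies often compare two small groups on thousands of correlated variables. In the COVID-19 example of Zhu, Wang and Zhang (2022), the groups have 24 and 62 subjects and there are 20,460 variables. Little can be checked about the covariance matrices in such a study, so one wants a $p$-value that can be trusted whatever they are.

Formally, let $y_{i1},\ldots,y_{in_i}\in\mathbb R^p$, $i=1,2$, be independent random samples with means $\mu_i$ and covariance matrices $\Sigma_i$, where $2\le n_1\le n_2$ and $n=n_1+n_2$. The hypothesis is $H_0:\mu_1=\mu_2$. The vector $x=(n_1n_2/n)^{1/2}(\bar y_1-\bar y_2)$ has mean and covariance matrix

$$
\delta=(n_1n_2/n)^{1/2}(\mu_1-\mu_2),\qquad \Omega=\Omega_1+\Omega_2,\quad\text{where } \Omega_1=\frac{n_2}{n}\Sigma_1,\ \ \Omega_2=\frac{n_1}{n}\Sigma_2 .
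$$

We assume $\Omega\ne0$. Let $\hat\Omega$ be obtained by substituting the two sample covariance matrices. Extending Dempster (1958), Zhu et al. (2022) proposed the statistic

$$
F_{n,p}=\|x\|^2/\operatorname{tr}\hat\Omega .
$$

They refer it to an $F$ distribution fitted by the method of Satterthwaite (1946) and Welch (1947). The numerator degrees of freedom are an estimate of

$$
d_1=\frac{\operatorname{tr}^2\Omega}{\operatorname{tr}\Omega^2}=\operatorname{tr}\Omega\cdot\frac{\mathrm E(x^\top x)}{\mathrm E(x^\top\Omega x)}, \tag{1}
$$

with expectations taken under $H_0$.

In their simulations this calibration improves on that of Chen and Qin (2010). Still, all 54 empirical sizes that they report for it with normal data exceed the nominal 5%. The excess persists in large samples. In the example of Section 3, the limiting size approaches 6.8% at the 5% level and 2.0% at the 0.1% level.

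Several remedies are known. Wang and Xu (2022) gave a randomization test that is asymptotically correct for arbitrary covariance matrices. Li (2022) obtained a Student limit with the sample sizes fixed, provided that $p\to\infty$ and no eigenvalue dominates. Kim and Ramdas (2024) project one half of a sample on the mean of the other half, at the cost of a factor $\sqrt2$ in the local signal-to-noise ratio. Blanchard and Fermanian (2021) gave nonasymptotic guarantees, which for unknown covariance require a sample size of at least the order of the effective rank and of $\log^4(1/\alpha)$. Bailly et al. (2026) and Wang (2026b) bounded the magnitude of the error of moment matching.

Exact tests for normal data can also be built from rotation invariance (Läuter, 1996; Langsrud, 2005). The closest work is Wang (2026a), who constructs such a test for the present problem and derives its asymptotic power. Its reference distribution depends on all the eigenvalues of a Gram matrix and is evaluated by simulation.

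These results leave open a question about the $F$-type test itself. *Can its size be guaranteed by a critical value that depends only on one estimated number of degrees of freedom, without sacrificing its power in high dimension?*

We show that it can. The idea is to **delete the two expectation signs in (1)**. For a positive semidefinite matrix $M$, put

$$
F(M)=\frac{\|x\|^2}{\operatorname{tr}M},\qquad d(M)=\operatorname{tr}M\cdot\frac{x^\top x}{x^\top Mx}\ \ge 1. \tag{2}
$$

We call $d(M)$ the *directional degrees of freedom*. It is small when $x$ points in a direction of large variance, which is when a large value of $\|x\|^2$ is least surprising. Our main theorem says that with this choice the calibration error has a fixed sign, for every spectrum and at every level.

Section 2 states the results on size and power. Section 3 compares the two calibrations in an example, and Section 4 concludes. The proofs are in the Appendix.

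## 2 Main Results

### 2.1 Finite-sample null distribution

Let $\nu=n_1-1$. Following Scheffé (1943) and Bennett (1951), let $\tilde\Omega$ be the sample covariance matrix of

$$
(n_2/n)^{1/2}y_{1j}-(n_1/n)^{1/2}y_{2j},\qquad j=1,\ldots,n_1,
$$

where the order of the observations is fixed in advance. These vectors have covariance matrix $\Omega$, and $\tilde\Omega$ is a function of within-sample contrasts. Normal samples therefore satisfy the following condition.

**C1.** $x\sim\mathcal N(\delta,\Omega)$ and $\tilde\Omega=\nu^{-1}\sum_{j=1}^\nu z_jz_j^\top$, where $z_1,\ldots,z_\nu$ are i.i.d. $\mathcal N(0,\Omega)$ and independent of $x$.

For $F>0$ and $d\ge1$, consider the polynomial

$$
q(u)=\frac1d+u-1-\frac F\nu\,u(u^\nu-1),\qquad u\ge0. \tag{3}
$$

It is strictly concave and $q(0)\le0<q(1)$, so it has two roots $0\le u_-<1<u_+$. Define

$$
G_\nu(F,d)=\frac{\int_1^{u_+}q(u)^{\nu/2-1}\,du}{\int_{u_-}^{u_+}q(u)^{\nu/2-1}\,du},
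\qquad P=G_\nu\{F(\tilde\Omega),d(\tilde\Omega)\}. \tag{4}
$$

We reject $H_0$ when $P\le\alpha$. The function $G_\nu$ decreases in $F$, so this rule compares the $F$-type statistic with a critical value determined by $d(\tilde\Omega)$. The two arguments take $O(np)$ operations to compute.

**Theorem 1.** *Assume C1 and $\delta=0$. For all $p\ge1$, $\nu\ge1$, $\Omega\neq0$ and $\alpha\in(0,1)$,*

$$
\Pr(P\le\alpha)\le\alpha .
$$

*Equality holds if $\nu=1$ or if the nonzero eigenvalues of $\Omega$ are all equal. In every other case the inequality is strict for every $\alpha$.*

**Remark 1.** Formula (4) comes from the case in which $\Omega$ is a multiple of a projection of unknown rank. Let $T=\|x\|^2$, and split $\nu\operatorname{tr}\tilde\Omega$ into the part $Q$ along $x$ and the part $R$ orthogonal to $x$. In that case $T,Q,R$ are independent scaled $\chi^2$ variables. Conditioning on $T+Q+R$ and $TR^\nu$ removes the scale and the rank, and $P$ is the conditional upper tail probability of $T$. Theorem 1 says that this $p$-value stays valid for all other spectra. Because equality holds at $\Omega=I_p$, the rejection region cannot be enlarged by any set of positive probability.

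**Remark 2.** Condition C1 also holds in the one-sample problem, and for the pooled covariance estimator with $\nu=n-2$ when $\Sigma_1=\Sigma_2$. Theorem 1 thus calibrates Dempster's original statistic, with no pairing of observations. Replacing $x$ by $x-\delta$ gives a confidence region for $\delta$.

### 2.2 Null distribution approximation

Theorem 1 has two consequences that involve only standard distributions. Let $\bar T_\nu$ be the upper tail function of Student's $t_\nu$, and put $G_\infty(F,d)=\Pr(\chi^2_d/d\ge F)$. Define

$$
W=\frac{\|x\|^2-\operatorname{tr}\tilde\Omega}{\{2(1+1/\nu)\,x^\top\tilde\Omega x\}^{1/2}} .
$$

**Theorem 2.** *(a) We always have $P\le\bar T_\nu(W)$. Hence, under C1 with $\delta=0$,*

$$
\Pr(W\ge t)\le\Pr(t_\nu\ge t)\qquad\text{for all } t\in\mathbb R .
$$

*This is sharp: if $\nu$ is fixed and $\lambda_{\max}^2(\Omega)/\operatorname{tr}\Omega^2\to0$, then $W$ converges in law to $t_\nu$ and $\Pr(P\le\alpha)\to\alpha$.*

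*(b) If $x\sim\mathcal N(0,\Omega)$, then $\Pr[G_\infty\{F(\Omega),d(\Omega)\}\le\alpha]\le\alpha$ for all $\alpha\in(0,1)$.*

Part (b) says that the Welch–Satterthwaite $\chi^2$-approximation becomes a valid $p$-value once the expectations in (1) are deleted. This suggests keeping the statistic $F_{n,p}$ of Zhu et al. (2022) and changing only its degrees of freedom. Let $\hat d=d(\hat\Omega)$, and let $\hat P$ be the upper tail probability of the $F_{\hat d,\nu\hat d}$ distribution at $F_{n,p}$. We set a $p$-value to one if a denominator in (2) vanishes. In place of normality we use the following condition.

**C2.** There is a constant $\kappa$ such that, for $i=1,2$ and every symmetric $M$,

$$
\operatorname{Var}\{(y_{i1}-\mu_i)^\top M(y_{i1}-\mu_i)\}\le\kappa\operatorname{tr}\{(M\Sigma_i)^2\}.
$$

The factor model of Zhu et al. (2022), whose factors have fourth moment $3+\Delta$, satisfies C2 with $\kappa=2+|\Delta|$.

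**Theorem 3.** *Assume C2 and $H_0$. Let $n_1\to\infty$, with $n_2\ge n_1$, $p$, $\Sigma_1$ and $\Sigma_2$ varying arbitrarily. Then, for every $\alpha\in(0,1)$,*

$$
\limsup\Pr(P\le\alpha)\le\alpha\qquad\text{and}\qquad\limsup\Pr(\hat P\le\alpha)\le\alpha .
$$

### 2.3 Power

Let $z_\alpha$ and $t_k(\alpha)$ be the upper $\alpha$ quantiles of $\mathcal N(0,1)$ and $t_k$. When no eigenvalue dominates, the size guarantee costs no asymptotic power.

**Theorem 4.** *Assume C2. Suppose that $n_1\to\infty$, $\lambda_{\max}^2(\Omega)/\operatorname{tr}\Omega^2\to0$ and $\|\delta\|^2/(2\operatorname{tr}\Omega^2)^{1/2}\to\gamma\in[0,\infty)$. Then $\Pr(P\le\alpha)$ and $\Pr(\hat P\le\alpha)$ both tend to $\Phi(\gamma-z_\alpha)$.*

This is the power obtained in Theorem 2(b) of Zhu et al. (2022). For arbitrary spectra and sample sizes, define

$$
r_k(C)=t_k(\alpha)(\operatorname{tr}C^2)^{1/2}+t_k^2(\alpha)\lambda_{\max}(C).
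$$

**Theorem 5.** *Let the samples be normal and let $0<\alpha\le0.2$.*

*(a) If $\|\delta\|^2\ge400\,r_\nu(\Omega)$, then $\Pr(P\le\alpha)\ge0.9$.*

*(b) There is an absolute constant $c>0$ with the following property. Take any test, possibly randomized, whose size is at most $\alpha$ for all pairs of covariance matrices. Suppose that at one pair $(\Sigma_1,\Sigma_2)$ its power is at least $0.9$ whenever $\|\delta\|^2\ge r$. Then*

$$
r\ge c\max\{r_{n_1-1}(\Omega_1),\ r_{n_2-1}(\Omega_2)\}.
$$

**Remark 3.** Since $r_\nu$ is subadditive and monotone, the two bounds agree up to an absolute constant in each of the following cases:

- $n_1=n_2$;
- $\Omega_2\preceq\Omega_1$, which includes $\Sigma_1=\Sigma_2$;
- $\alpha\ge e^{-\nu}$, where both Student quantiles have order $\{\log(1/\alpha)\}^{1/2}$.

In these cases the test is rate-optimal at the given covariance matrices, even against valid tests designed for them. Compared with the results of Blanchard and Fermanian (2021) for this hypothesis, no lower limit on the sample size is needed and the dependence on the level is sharp. Part (b) also shows that a large dimension does not supply extra degrees of freedom: the Student quantile with $n_i-1$ degrees of freedom is unavoidable for every $p$. Wang and Ramdas (2023) give a related lower bound for confidence intervals when $p=1$.

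## 3 Numerical Illustration

Take $\Sigma_i=\sigma_i^2\{(1-\rho)I_p+\rho\mathbf 1\mathbf 1^\top\}$ with $0<\rho\le1$. This is the first simulation model of Zhu et al. (2022), with a common correlation. Under $H_0$, as $n_1,p\to\infty$,

$$
F_{n,p}\to F_0=1-\rho+\rho Z^2,\qquad d_1\to\rho^{-2},\qquad \hat d\to F_0/(\rho^2Z^2)
$$

jointly in law, where $Z\sim\mathcal N(0,1)$. In the limit, each test rejects when $G_\infty(F_0,d)\le\alpha$ for its own $d$. As $\rho\downarrow0$, the original rule becomes $(Z^2-1)/\sqrt2\ge z_\alpha$ and the new rule becomes $(Z^2-1)/(\sqrt2|Z|)\ge z_\alpha$. Table 1 is calculated from these formulas, not simulated.

**Table 1.** Limiting sizes (in %) at $\alpha=5\%$.

| $\rho$ | $\downarrow0$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Welch–Satterthwaite | 6.8 | 6.4 | 5.9 | 5.3 | 5.0 |
| Directional | 0.7 | 1.4 | 2.1 | 3.2 | 5.0 |

The table also shows the cost of the guarantee. The new test is markedly conservative when one eigenvalue dominates $\operatorname{tr}\Omega^2$ but contributes little to $\operatorname{tr}\Omega$. In the cases of Remark 3, this costs at most a constant factor in the detection radius.

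## 4 Concluding Remarks

Measuring the degrees of freedom along the observed mean difference turns the $F$-type approximation into an inequality. The resulting test needs no eigenvalues and no resampling, and its guarantee holds at arbitrarily small levels.

There are two limitations. First, for spectra like those in Table 1, the rotation test of Wang (2026a) uses its full level and ours does not. Second, with unequal covariance matrices the finite-sample guarantee uses $\tilde\Omega$, which depends on the order of the observations. For $\hat\Omega$ we have proved only asymptotic validity. We do not know whether (4) remains valid at conventional levels in finite samples with $\hat\Omega$ in place of $\tilde\Omega$.

## APPENDIX: Technical proofs

Theorem 1 is proved by Stein's method (Stein, 1986), using an identity generated by infinitesimal rotations. The method is usually used to bound a remainder term. Here Lemmas 1 and 2 determine its sign. Lemma 1(ii) is analogous to the monotonicity property of the normal Stein solution in Lemma 2.3 of Chen, Goldstein and Shao (2011).

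Under C1, write $b=(b_1,\ldots,b_\nu)^\top$ with $b_j=x^\top z_j$, and

$$
T=\|x\|^2,\qquad S=\sum_j\|z_j\|^2,\qquad Q=\|b\|^2/T,\qquad R=S-Q .
$$

Then $F(\tilde\Omega)=\nu T/S$ and $d(\tilde\Omega)=S/Q$. Multiplying (3) by $S$, which does not change (4), gives the polynomial

$$
g(u)=(T+S)u-Tu^{\nu+1}-R=Q-\psi(u),\qquad \psi(u)=T(u^{\nu+1}-1)-(T+S)(u-1).
$$

On the set $\{T>0,\ 0<Q\le S\}$, define

$$
J_+=\int_1^{u_+}g^{\nu/2-1}du,\qquad J_-=\int_{u_-}^1g^{\nu/2-1}du,\qquad \phi_\pm=\nu Q^{-\nu/2}J_\pm .
$$

Thus $P=\phi_+/(\phi_++\phi_-)$. In the coordinates $(T,S,Q)$, define the operators

$$
\mathcal X=T(\partial_T-\partial_S)+(R/\nu-T)\partial_Q,\qquad \mathcal A\phi=Q\,\mathcal X\phi+\tfrac12(S-\nu T)\phi .
$$

**Lemma 1.** *For $\nu\ge2$, the functions $\phi_\pm$ are smooth, and*

$$
\text{(i) }\ \mathcal A\phi_\pm=\mp1,\qquad\text{(ii) }\ \partial_Q\phi_\pm<0,\qquad\text{(iii) }\ \min(\phi_+,\phi_-)\le\nu(TQ)^{-1/2}.
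$$

*Proof.* The roots $u_\pm$ are simple, so they depend smoothly on $(T,S,Q)$. The substitution $u=1+(u_\pm-1)s$ writes $J_\pm$ as the integral over $[0,1]$ of $(1-s)^{\nu/2-1}$ times a smooth function. Hence $\phi_\pm$ are smooth.

(i) The flow of $\mathcal X$ keeps $T+S$ fixed and sends $(T,R)$ to $(Te^s,Re^{-s/\nu})$. It therefore sends $g(u)$ to $e^{-s/\nu}g(e^{s/\nu}u)$, and sends $J_+$ to

$$
e^{-s/2}\int_{e^{s/\nu}}^{u_+}g(u)^{\nu/2-1}du .
$$

The same holds for $J_-$, with the integral taken over $[u_-,e^{s/\nu}]$. Differentiating at $s=0$ gives $\mathcal XJ_\pm=-J_\pm/2\mp Q^{\nu/2-1}/\nu$. Since $\mathcal XQ=R/\nu-T$,

$$
Q\,\mathcal X\phi_\pm=-\tfrac12(R-\nu T)\phi_\pm-\tfrac12Q\phi_\pm\mp1,
$$

which is (i).

(ii) Set $\psi=+\infty$ on the negative axis, and write $a_+^k=a^k1\{a>0\}$. Substituting $u=1\pm Qs$ gives

$$
\phi_\pm=\nu\int_0^\infty\{1-\psi(1\pm Qs)/Q\}_+^{\nu/2-1}\,ds. \tag{A.1}
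$$

The function $\psi$ does not involve $Q$, is strictly convex on $[0,\infty)$, and vanishes at $1$. So for $u=1\pm Qs>0$ with $s>0$,

$$
\partial_Q\{\psi(1\pm Qs)/Q\}=\{(u-1)\psi'(u)-\psi(u)\}/Q^2>0 .
$$

If $\nu>2$, the integrand in (A.1) is nonincreasing in $Q$ and has a negative derivative wherever it is positive. Fatou's lemma applied to the difference quotients gives (ii). If $\nu=2$, then $\phi_\pm/2$ is the positive root $s$ of $\psi(1\pm Qs)/Q=1$. The left side has positive derivatives in both $s$ and $Q$ at that root, so implicit differentiation gives (ii).

(iii) For $u\ge0$,

$$
\psi(u)=(\nu T-S)(u-1)+T(u-1)^2\sum_{j=0}^{\nu-1}(\nu-j)u^j .
$$

On at least one side of $1$ the linear term is nonnegative, and there $\psi(u)\ge T(u-1)^2$. For that side, the integrand in (A.1) is at most one and vanishes for $s>(TQ)^{-1/2}$. ∎

Put $z_j^\perp=z_j-b_jx/T$, so that $R=\sum_j\|z_j^\perp\|^2$, and define

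$$
H=\Big\|\sum_jb_jz_j^\perp\Big\|^2\Big/\|b\|^2\in[0,R],\qquad \eta=\mathrm E(H-R/\nu\mid T,S,Q).
$$

**Lemma 2.** *Assume C1 with $\delta=0$ and $\nu\ge2$. Then $\eta\ge0$ almost surely. Moreover, $\eta=0$ almost surely if and only if the nonzero eigenvalues of $\Omega$ are equal.*

*Proof.* Let $v=x^\top\Omega x$ and $a=\Omega x/v-x/T$. Gaussian regression of $z_j$ on $b_j$ shows that, given $(x,b)$,

$$
z_j^\perp=b_ja+\varepsilon_j,\qquad \varepsilon_j\ \text{i.i.d.}\ \mathcal N(0,\ \Omega-\Omega xx^\top\Omega/v).
$$

Apply to the index $j$ an orthogonal matrix whose first row is $b^\top/\|b\|$. Conditionally on $(x,b)$, this shows that $(H,R-H)$ has the law of

$$
\Big(\big\|\,\|b\|a+\varepsilon_1\big\|^2,\ \sum_{j\ge2}\|\varepsilon_j\|^2\Big).
$$

A noncentral $\chi_1^2$ variable has the law of a central one plus an independent nonnegative variable, namely $\chi^2_{2N}$ with $N$ Poisson. Apply this in each coordinate of an eigenbasis of $\operatorname{Cov}(\varepsilon_1)$. A coordinate with zero variance contributes a nonnegative constant. We obtain, conditionally on $(x,b)$,

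$$
(H,R)\overset d=(E_1+Y,\ E_1+\cdots+E_\nu+Y),
$$

where the $E_j$ are i.i.d., and $Y\ge0$ is independent of them with mean $\|b\|^2\|a\|^2$. By symmetry, the $E_j$ have equal conditional means given the second component. The conditional mean of $H-R/\nu$ given $(x,b,R)$ is therefore $1-1/\nu$ times that of $Y$, and so is nonnegative. Since $(T,S,Q)$ is a function of $(x,b,R)$, we get $\eta\ge0$.

Finally, $\mathrm E\eta=(1-1/\nu)\mathrm E(\|b\|^2\|a\|^2)$. This vanishes exactly when $x$ is almost surely an eigenvector of $\Omega$, that is, when the nonzero eigenvalues are equal. ∎

**Proof of Theorem 1.** Restricting to the range of $\Omega$, we may assume that $\Omega$ is nonsingular.

If $p=1$, then $R=0$. The substitution $s=Tu^\nu/(T+S)$ shows that $P$ is the upper tail of the $\mathrm{Beta}(1/2,\nu/2)$ law at $T/(T+S)$, so $P$ is uniform.

If $\nu=1$, evaluating the integrals gives

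$$
\pi P=\arccos\frac{T-S}{\{(T-S)^2+4b_1^2\}^{1/2}} .
$$

This is the absolute value of the argument of $(x+\mathrm iz_1)^\top(x+\mathrm iz_1)$. That complex number is almost surely nonzero and its law is invariant under rotations, so $P$ is again uniform.

Now let $p\ge2$ and $\nu\ge2$. Define

$$
L_j=z_j^\top\nabla_x-x^\top\nabla_{z_j},\qquad D=\sum_jb_jL_j .
$$

Each $L_j$ is divergence-free and annihilates the joint density of $(x,z_1,\ldots,z_\nu)$. Hence $\mathrm EL_jf=0$ for every compactly supported Lipschitz function $f$.

We have $L_jb_l=z_j^\top z_l-T\,1\{j=l\}$ and $\|\sum_jb_jz_j\|^2=TQ(Q+H)$. It follows that

$$
\sum_jL_jb_j=S-\nu T,\qquad DT=-DS=2TQ,\qquad D(TQ)=2TQ(Q+H-T).
$$

In particular, $DQ=2Q(H-T)$. For a function $\phi(T,S,Q)$, we therefore have

$$
\tfrac12\sum_jL_j(b_j\phi)=\mathcal A\phi+Q(H-R/\nu)\,\partial_Q\phi. \tag{A.2}
$$

Take $\phi=\min\{(1-\alpha)\phi_+,\ \alpha\phi_-\}$, which is locally Lipschitz. The first branch attains the minimum exactly when $P\le\alpha$. Compute derivatives from the first branch on that event and from the second branch elsewhere. Then (A.2) holds almost everywhere, and Lemma 1 gives

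$$
\mathcal A\phi=\alpha-1\{P\le\alpha\},\qquad\partial_Q\phi<0 .
$$

To take expectations, we introduce cutoffs. Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. Put

$$
\theta_\epsilon=\theta(TQ/\epsilon),\qquad \omega_m=\min\{1,(m-T-S)_+\}.
$$

The functions $b_j\phi\,\theta_\epsilon\omega_m$ are Lipschitz with compact support, and $D\omega_m=0$. Apply $\mathrm EL_jf=0$ to them, sum over $j$, use (A.2), and condition on $(T,S,Q)$. This gives

$$
\mathrm E\big[\theta_\epsilon\omega_m(\alpha-1\{P\le\alpha\})\big]
=\mathrm E\big[\theta_\epsilon\omega_m\,\eta\,Q\,|\partial_Q\phi|\big]-\tfrac12\mathrm E\big[\omega_m\phi\,D\theta_\epsilon\big].
$$

By the formula for $D(TQ)$, the quantity $|\omega_mD\theta_\epsilon|$ is at most a constant times $m\,1\{TQ\le2\epsilon\}$. Also, $TQ=\|b\|^2$ is the product of $x^\top\Omega x$ and an independent $\chi^2_\nu$ variable. Since $p,\nu\ge2$, Lemma 1(iii) gives $\mathrm E\phi<\infty$. So the last term tends to zero as $\epsilon\downarrow0$.

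Letting $\epsilon\downarrow0$ and then $m\to\infty$, bounded and monotone convergence yield

$$
\alpha-\Pr(P\le\alpha)=\mathrm E\big(\eta\,Q\,|\partial_Q\phi|\big).
$$

Because $Q|\partial_Q\phi|>0$, Lemma 2 gives both the inequality and the cases of equality. ∎

**Lemma 3.** *Suppose that $\nu\to\infty$, $F\to F_0\in(0,\infty)$, $d\to d_0\in[1,\infty]$ and $\zeta=(F-1)(d/2)^{1/2}\to\zeta_0\in\mathbb R$. Then $G_\nu(F,d)$ and $\Pr(F_{d,\nu d}\ge F)$ have the same limit. It is $G_\infty(F_0,d_0)$ if $d_0<\infty$, and $1-\Phi(\zeta_0)$ if $d_0=\infty$.*

*Proof.* For the $F$ distribution this follows from $d^{1/2}\{\chi^2_{\nu d}/(\nu d)-1\}\to0$ in probability, together with the central limit theorem when $d_0=\infty$.

For $G_\nu$, substitute $u=1+h/\nu$ with $h=s(2/d)^{1/2}$. Then $d\cdot q(u)=1-2\Lambda(s)/\nu$, where

$$
\Lambda(s)=\zeta s+\tfrac12Fd\,\{(1+h/\nu)^{\nu+1}-1-(1+1/\nu)h\},\qquad h\ge-\nu .
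$$

These convex functions converge pointwise to a function $\Lambda_0$. If $d_0=\infty$, then $F_0=1$ and $\Lambda_0(s)=\zeta_0s+s^2/2$. Otherwise $\Lambda_0(s)=\frac12d_0\{F_0(e^h-1)-h\}$, with $h=s(2/d_0)^{1/2}$.

In both cases $\Lambda_0(s)\to\infty$ as $|s|\to\infty$. By convexity, eventually $\Lambda(s)\ge c_1|s|-c_2$ for some positive constants $c_1,c_2$. The integrand $(1-2\Lambda/\nu)_+^{\nu/2-1}$ is at most $e^{-(1-2/\nu)\Lambda}$, so dominated convergence gives

$$
G_\nu(F,d)\to\int_0^\infty e^{-\Lambda_0}ds\Big/\int_{-\infty}^\infty e^{-\Lambda_0}ds .
$$

This is the stated limit. For finite $d_0$, take $d_0F_0e^h$ as the variable of integration. ∎

**Proof of Theorem 2.** (a) The second-order Taylor polynomial of $q$ at $1$ is

$$
q_2(u)=1/d+(1-F)(u-1)-\tfrac12(\nu+1)F(u-1)^2 .
$$

If $\nu=1$, then $q=q_2$. If $\nu\ge2$, then $q'''\le0$ on $[0,\infty)$, so $q\le q_2$ on $[1,\infty)$ and $q\ge q_2$ on $[0,1]$. In particular $q_2(0)\le0$, so both roots of $q_2$ are nonnegative. Hence replacing $q$ by $q_2$ cannot decrease the ratio (4).

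After an affine change of variable, the density proportional to $(q_2)_+^{\nu/2-1}$ becomes that of a variable $U$ on $(-1,1)$ with density proportional to $(1-u^2)^{\nu/2-1}$. For this variable, $\sqrt\nu\,U/(1-U^2)^{1/2}\sim t_\nu$. On the Student scale, the original point $u=1$ corresponds to

$$
(F-1)\Big\{\frac{\nu d}{2(\nu+1)F}\Big\}^{1/2}=W .
$$

Thus $P\le\bar T_\nu(W)$, and the tail bound follows from Theorem 1.

For sharpness, normalize $\operatorname{tr}\Omega^2=1$ and work in an eigenbasis of $\Omega$. By Lyapunov's theorem, the variables $\|x\|^2-\operatorname{tr}\Omega$, $\|z_j\|^2-\operatorname{tr}\Omega$ and $b_j$ converge jointly to independent centred normal variables with variances $2$, $2$ and $1$. Hence $W\to t_\nu$ in law. This gives $\liminf\Pr(P\le\alpha)\ge\alpha$, and Theorem 1 gives the reverse bound.

(b) Fix $\Omega$ and let $\nu\to\infty$ in C1. By the strong law and Lemma 3, $P\to P_\infty=G_\infty\{F(\Omega),d(\Omega)\}$ almost surely. Theorem 1 and Fatou's lemma give $\Pr(P_\infty<a)\le a$ for all $a\in(0,1)$. Now let $a\downarrow\alpha$. ∎

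The remaining proofs use a small-ball bound. If $Z_l$ are i.i.d. standard normal and $a_l\ge0$ sum to one, then Markov's inequality gives

$$
\Pr\Big(\sum_la_lZ_l^2\le\epsilon\Big)\le e^{1/2}\prod_l(1+a_l/\epsilon)^{-1/2}\le(e\epsilon)^{1/2}. \tag{A.3}
$$

**Proof of Theorems 3 and 4.** Normalize $\operatorname{tr}\Omega^2=1$, put $m=\operatorname{tr}\Omega\ge1$, and assume without loss that $\kappa\ge2$. Let

$$
e_{1j}=(n_2/n)^{1/2}(y_{1j}-\mu_1),\qquad e_{2j}=-(n_1/n)^{1/2}(y_{2j}-\mu_2),\qquad x_0=x-\delta=\sum_{i,j}n_i^{-1/2}e_{ij}.
$$

Expanding the variance shows that every linear combination of the $e_{ij}$ satisfies C2 with its own covariance matrix. If $\xi,\xi'$ are two independent such combinations, with covariance matrices $C,C'$, applying C2 twice gives

$$
\mathrm E(\xi^\top M\xi')^4\le(\kappa+1)^2\{\operatorname{tr}(MCMC')\}^2\qquad\text{for symmetric } M. \tag{A.4}
$$

*Step 1: the estimators.* We claim that, for $M=\hat\Omega$ and for $M=\tilde\Omega$,

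$$
\operatorname{tr}M-m=o_p(1),\qquad x_0^\top(M-\Omega)x_0=o_p(1). \tag{A.5}
$$

Let $w_1,\ldots,w_N$ be one of the sequences $(e_{1j})$, $(e_{2j})$ and $(e_{1j}+e_{2j})_{j\le n_1}$. Let $\Psi\preceq\Omega$ be its covariance matrix and $\hat\Psi$ its sample covariance matrix. It suffices to prove the corresponding statements for $\hat\Psi-\Psi$. The first holds because

$$
\operatorname{tr}\hat\Psi=\frac1N\sum_j\|w_j\|^2-\frac1{N(N-1)}\sum_{j\ne l}w_j^\top w_l
$$

is unbiased and has variance $O(1/N)$.

For the second, let $g_j$ be the part of $x_0$ that involves the observations in $w_j$. Then $\operatorname{Cov}(g_j)\preceq\Omega/n_1$. Put $x_j=x_0-g_j$ and $a_j=x_j^\top w_j$. The quantity $x_0^\top\hat\Psi x_0$ is the sample variance of the numbers $a_j+g_j^\top w_j$. The terms $g_j^\top w_j$ are i.i.d. with variance $O(1/n_1)$, so they change the sample standard deviation by $o_p(1)$. The average of the $a_j$ is $o_p(1)$, since $\mathrm Ea_j^2\le1$ and

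$$
|\mathrm Ea_ja_l|=|\mathrm E(g_l^\top w_j)(g_j^\top w_l)|\le1/n_1\qquad(j\ne l).
$$

Next let $h_j=a_j^2-x_j^\top\Psi x_j$. It has mean zero given the observations outside $w_j$, and $\mathrm Eh_j^2=O(1)$ by (A.4). For $l\neq j$, replacing $x_j$ by $x_j-g_l$ changes $h_j$ by $O(n_1^{-1/2})$ in $L^2$, again by (A.4), and makes it uncorrelated with $h_l$. Hence $\mathrm Eh_jh_l=O(n_1^{-1/2})$, and the average of the $h_j$ is $o_p(1)$. Finally, $\mathrm E|x_j^\top\Psi x_j-x_0^\top\Psi x_0|=O(n_1^{-1/2})$. This proves (A.5).

*Step 2: comparison with normal data.* The pair $(U,V)=(\|x_0\|^2-m,\ x_0^\top\Omega x_0)$ is tight. We use Lindeberg's replacement argument to show that its subsequential limits are the same as for normal data with the same covariance matrices.

Take $M=s_1I+s_2\Omega$ with $s_1,s_2$ fixed. List the independent terms of $x_0$ as $\xi_k$, with covariance matrices $C_k\preceq\Omega/n_1$, and put $c_k=\operatorname{tr}(MC_kM\Omega)$. Then $\sum_kc_k=O(1)$ and $\max_kc_k=O(1/n_1)$. The diagonal part $\sum_k\xi_k^\top M\xi_k$ has mean $\operatorname{tr}(M\Omega)$ and variance $O(1/n_1)$.

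The off-diagonal part is affine in each $\xi_k$. Replace the $\xi_k$ one at a time by normal vectors with the same covariance matrices. By Taylor's formula and (A.4), its characteristic function at a fixed argument changes by $O(\sum_kc_k^{3/2})=o(1)$. The Cramér–Wold device completes the comparison.

*Step 3: size.* Let $\delta=0$. Any subsequence has a further subsequence along which $m\to m_0\in[1,\infty]$ and $(U,V)\to(U_0,V_0)$ in law. Put $F_0=1+U_0/m_0$. By Step 2 and (A.3), both $V_0$ and $F_0$ are positive almost surely. By (A.5), for either estimator,

$$
\big(F,\ d,\ (F-1)(d/2)^{1/2}\big)\to\big(F_0,\ m_0^2F_0/V_0,\ U_0\{F_0/(2V_0)\}^{1/2}\big)
$$

in law. By Lemma 3 and Skorokhod's representation, $P$ and $\hat P$ converge in law to the same variable $P_0$. This is also the limit of $P$ for normal data. Theorem 1 therefore gives $\Pr(P_0<a)\le a$ for all $a\in(0,1)$, and hence $\Pr(P_0\le\alpha)\le\alpha$. The portmanteau theorem proves Theorem 3.

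*Step 4: power.* Under the assumptions of Theorem 4, $m\ge1/\lambda_{\max}(\Omega)\to\infty$. By Step 2 and Lyapunov's theorem, $U\to\mathcal N(0,2)$ in law and $V\to1$ in probability. Also $\delta^\top\Omega\delta\le\lambda_{\max}(\Omega)\|\delta\|^2\to0$, so $\delta^\top x_0=o_p(1)$ and $\delta^\top M\delta=o_p(1)$ for either estimator $M$. With (A.5), this gives $F\to1$ and $d\to\infty$ in probability, and $(F-1)(d/2)^{1/2}\to\mathcal N(\gamma,1)$ in law. Lemma 3 proves Theorem 4. ∎

**Proof of Theorem 5.** (a) Put $t=t_\nu(\alpha)\ge0.84$ and $v=\operatorname{tr}\Omega^2+\delta^\top\Omega\delta$. The numerator of $W$ has mean $\|\delta\|^2$ and variance at most $4v$. The square of its denominator has mean at most $4v$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ the numerator is at least $\|\delta\|^2-\sqrt{80v}$ and the denominator is at most $\sqrt{80v}$.

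Since $(1+t)\sqrt{80}\le20t$, we have $W\ge t$ on this event whenever $\|\delta\|^4\ge400t^2v$. The last inequality follows from

$$
\|\delta\|^2\ge20t(\operatorname{tr}\Omega^2)^{1/2}+400t^2\lambda_{\max}(\Omega),
$$

which the hypothesis implies. Theorem 2(a) then gives $P\le\alpha$.

(b) Fix $i$, and put $k=n_i-1$, $t=t_k(\alpha)$ and $C=\Omega_i$. We may assume $C\ne0$. Give the other sample mean zero and regard it as auxiliary randomization. After scaling and an orthogonal transformation, sample $i$ is the $p\times(k+1)$ matrix $\delta e^\top+Z$. Here $e$ is the first coordinate vector and $Z$ has i.i.d. $\mathcal N(0,C)$ columns.

Set $\epsilon=10^{-4}$ and $K=t^2/250$. Let $a$ be a unit leading eigenvector of $C$, and let $\Pi$ be either of the matrices

$$
\epsilon\sqrt K\,C^2/(\operatorname{tr}C^2)^{1/2},\qquad \epsilon K\lambda_{\max}(C)\,aa^\top .
$$

It suffices to show that $r>\epsilon^2\operatorname{tr}\Pi$ for both choices. Suppose instead that $r\le\epsilon^2\operatorname{tr}\Pi$.

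For $s>0$ and a unit vector $u\in\mathbb R^{k+1}$, let $\mathbb P_{s,u}$ be the law of $\sqrt s\,hu^\top+Z$, where $h\sim\mathcal N(0,\Pi)$ is independent of $Z$. Let $\beta(s,u)$ be the rejection probability under this law. Draw $(s,u)$ so that $\sqrt s\,u\sim\mathcal N\{0,I/(k+1)\}$. Given $h$, the columns of the data are then i.i.d. $\mathcal N\{0,C+hh^\top/(k+1)\}$, which is a null distribution. Therefore

$$
\mathrm E\beta(s,u)\le\alpha. \tag{A.6}
$$

Here $s$ and $u$ are independent, and $B=1-(e^\top u)^2\sim\mathrm{Beta}(k/2,1/2)$. By (A.3) and Markov's inequality, $\epsilon\le s\le1/\epsilon$ with probability at least $0.98$. For such $s$, (A.3) gives $\Pr(s\|h\|^2\ge r)\ge0.98$, so $\beta(s,e)\ge0.8$.

Let $c_l$ and $\pi_l$ be the eigenvalues of $C$ and $\Pi$ in a common eigenbasis. In that basis the rows of the data are independent $\mathcal N(0,c_lI+s\pi_luu^\top)$ under $\mathbb P_{s,u}$. Hence, for $s\le1/\epsilon$,

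$$
\mathrm{KL}(\mathbb P_{s,e}\,\|\,\mathbb P_{s,u})=\frac B2\sum_{c_l>0}\frac{s^2\pi_l^2}{c_l(c_l+s\pi_l)}\le\frac{KB}2 .
$$

By data processing, the left side is at least $\beta(s,e)[\log\{\beta(s,e)/\beta(s,u)\}-1]$. Thus $\beta(s,u)\ge0.29\exp(-KB)$ for $\epsilon\le s\le1/\epsilon$, and (A.6) gives

$$
\alpha\ge\tfrac14\mathrm E\exp(-KB). \tag{A.7}
$$

We next show that

$$
\mathrm E\exp(-KB)\ge(1+55K/k)^{-k/2}. \tag{A.8}
$$

If $K\le k$, use $B\le1$ and $\exp(2K/k)\le1+7K/k$. If $K>k$, the beta density gives

$$
\Pr(B\le k/K)\ge\frac2{\pi k}(k/K)^{k/2}\ge\exp(-k)(k/K)^{k/2}.
$$

So the expectation is at least $\exp(-2k)(k/K)^{k/2}$, and (A.8) follows because $\exp(4)<55$.

On the other hand, $1-\Phi(z)\le\frac12\exp(-z^2/2)$ for $z\ge0$, which gives $\alpha\le\frac12(1+t^2/k)^{-k/2}$. Combining this with (A.7) and (A.8),

$$
t^2\le k(4^{1/k}-1)+220K\le3+220K .
$$

Since $\alpha\le0.2$, (A.7) also gives $K\ge\log(5/4)>0.2$. Hence $t^2\le235K$, which contradicts $K=t^2/250$. ∎
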